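\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Eval}{\textup{\textsc{Eval}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\col}{\mathrm{col}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A sharp recovery threshold for approximating\\ robust recoverable 0-1 problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with robust recoverable 0-1 problems, in which a fraction $\alpha$ of a first stage solution can be exchanged after the costs have been revealed. Such problems need not be approximable at all, even when the underlying problem is the minimum assignment. We ask how much additional recovery a polynomial algorithm needs in order to compete with the optimum. For problems described by an integral polytope, with $m$ elements in each solution and at most $\kappa m$ independent equations, we determine the threshold exactly. It equals $\alpha+\kappa/4$ if $\alpha\leq 1-\kappa/2$, and $1-(1-\alpha)^2/\kappa$ otherwise. Above the threshold a constant ratio is achievable under continuous budgeted uncertainty with any fixed number of side constraints, and a ratio $O(m)$ under any polyhedral uncertainty. Below it, for each $\alpha\in(0,1)$, no finite ratio is achievable unless P$=$NP. For the assignment problem itself the threshold tends to $1/2$ as $\alpha\to 0$. As a by-product, we answer a question of Chimani, Troost and Wiedera on multistage matchings.
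\end{abstract}

\section{Introduction}

A plan, such as an assignment of workers to jobs, must often be announced before its operating costs are known, and only a part of it can be revised later. \emph{Recoverable robustness}~\cite{LLMS09} is a model of this situation. One chooses a complete \emph{first stage solution}, an adversary chooses the second stage costs, and one then moves to a \emph{second stage solution} which keeps most of the original elements. Hradovich, Kasperski and Zieli\'nski~\cite{HKZ18} studied this model for general 0-1 problems under polyhedral uncertainty. They measured the allowed recovery by the fraction $\alpha$ of the elements that can be removed, and they looked for approximate solutions with provable quality.

The guarantees in~\cite{HKZ18} depend on the cost data or grow with the size of the instance. They also require optimal solutions of the recoverable problem with known costs. For matroids this is a polynomial task~\cite{HKZ17,LPT22}. However, for the minimum assignment, one of the two test problems in~\cite{HKZ18}, it is NP-hard even to decide whether the optimal cost is zero~\cite{BELP18}, so no ratio is achievable in polynomial time.

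The fraction $\alpha$ is usually a decision of the planner. So it is natural to allow an algorithm a larger fraction $\alpha'$, and to compare its solution with the optimum for $\alpha$. When $\alpha'=1$, the two stages are independent and the difficulty disappears. The aim of this paper is to find the point between $\alpha$ and $1$ at which this happens. We work with the class for which the Lagrangian lower bound was built in~\cite{HKZ18}: the feasible solutions are the vertices of a polytope $\{\pmb{x}\in[0,1]^n:\pmb{A}\pmb{x}=\pmb{b}\}$ and each of them has $m$ elements. We show that this class has a sharp threshold, which depends only on $\alpha$ and on $\mathrm{rank}(\pmb{A})/m$. Below the threshold there is no finite ratio, and above it there is a ratio independent of the costs. In particular, $\mathrm{rank}(\pmb{A})/4+\epsilon m$ additional exchanges always suffice, and the constant $1/4$ cannot be improved.

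For the assignment problem this amounts to half of the edges. We prove that half is really needed. Even if there is a pair of zero cost assignments differing in only $m^{\epsilon}$ edges, it is NP-hard to find such a pair differing in fewer than $(1/2-\epsilon)m$ edges.

Section~\ref{secprob} contains the definitions. In Section~\ref{seccompl} we recall the known results and state the new ones. The negative results are proved in Section~\ref{seclb}, and the matching algorithm is constructed in Section~\ref{secub}.

\section{Problem formulation}
\label{secprob}

We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$, and $\pmb{x}\pmb{y}$ for the scalar product. All input data and parameters are rational. Consider a problem $\mathcal{P}$ with a nonempty set of feasible solutions
$$\mathcal{X}=\{\pmb{x}\in\{0,1\}^n:\ \pmb{A}\pmb{x}=\pmb{b}\}.$$
As in~\cite[Section~5.3]{HKZ18}, we assume throughout that
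\begin{enumerate}
\item the polytope $P_{\mathcal{X}}=\{\pmb{x}\in[0,1]^n:\pmb{A}\pmb{x}=\pmb{b}\}$ is integral, and
\item $\mathcal{P}$ is an \emph{equal cardinality} problem, i.e. each $\pmb{x}\in\mathcal{X}$ has exactly $m\geq 1$ ones.
\end{enumerate}
Let $r$ be the rank of $\pmb{A}$. The main example is the \emph{assignment problem}, where $\mathcal{X}$ is the set of perfect matchings of $K_{m,m}$ and $r=2m-1$. Other examples are the selection and the 0-1 transportation problems.

We are given nonnegative vectors of first stage costs $\pmb{C}$, nominal second stage costs $\underline{\pmb{c}}$ and maximal deviations $\pmb{d}$, together with a budget $\Gamma\geq 0$. The uncertainty set is
$$\mathcal{U}=\{\underline{\pmb{c}}+\pmb{\delta}:\ \pmb{0}\leq\pmb{\delta}\leq\pmb{d},\ \|\pmb{\delta}\|_1\leq\Gamma,\ \pmb{\delta}\in\mathcal{V}\},$$
where $\mathcal{V}$ is a polyhedron containing $\pmb{0}$. It is described by $L$ linear inequalities, called \emph{side constraints}, whose coefficients can have arbitrary signs. For $L=0$ we obtain the continuous budgeted set $\mathcal{U}_0$.

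For a \emph{recovery fraction} $\alpha\in[0,1]$ define
$$\mathcal{X}^{\alpha}_{\pmb{x}}=\{\pmb{y}\in\mathcal{X}:\ \pmb{x}\pmb{y}\geq(1-\alpha)m\},\qquad
\Eval_\alpha(\pmb{x})=\pmb{C}\pmb{x}+\max_{\pmb{c}\in\mathcal{U}}\min_{\pmb{y}\in\mathcal{X}^{\alpha}_{\pmb{x}}}\pmb{c}\pmb{y}.$$
The \emph{robust recoverable problem} is
$$\textsc{Rob-Rec}:\quad opt_\alpha=\min_{\pmb{x}\in\mathcal{X}}\Eval_\alpha(\pmb{x}).$$
Its special case with $\Gamma=0$ is the \emph{recoverable problem} \textsc{Rec}. Let $f(\pmb{y})=\max_{\pmb{c}\in\mathcal{U}}\pmb{c}\pmb{y}$. The minimax theorem gives
\begin{equation}
\label{minimax}
\Eval_\alpha(\pmb{x})=\pmb{C}\pmb{x}+\min\{f(\pmb{y}):\ \pmb{y}\in\mathrm{conv}\,\mathcal{X}^{\alpha}_{\pmb{x}}\}.
\end{equation}

Let $\alpha\leq\alpha'\leq 1$. An \emph{$(\alpha,\alpha')$-algorithm with ratio $\rho$} is a polynomial time algorithm which returns a solution $\pmb{x}\in\mathcal{X}$ such that
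$$\Eval_{\alpha'}(\pmb{x})\leq\rho\cdot opt_\alpha.$$

\section{The approximability of the problems}
\label{seccompl}

Most of the known positive results concern matroids. The problem \textsc{Rec} is polynomially solvable for matroid bases~\cite{HKZ17,LPT22}, and so is \textsc{Rob-Rec} for the selection problem under $\mathcal{U}_0$~\cite{CGKZ18}. For a general problem under $\mathcal{U}_0$, two exact solutions of \textsc{Rec} yield a ratio of at most $n+1$, with better bounds for restricted data~\cite{HKZ18}. For the recoverable traveling salesperson problem, constant ratios are known when the costs are metric~\cite{GLW21}.

For the assignment problem, Fischer et al.~\cite{FHLW21} proved that \textsc{Rec} with costs in $\{0,1\}$ is W[1]-hard with respect to the number of kept edges and also to the number of exchanged edges. The pairs of zero cost are the subject of \emph{multistage matching}~\cite{GTW14}, where one seeks similar perfect matchings $M_1$ and $M_2$ in two given graphs. Bampis et al.~\cite{BELP18} showed that the cost of the changes cannot be approximated within $m^{1-\epsilon}$ in bipartite graphs. This does not exclude changing only a small constant fraction of the edges whenever a much smaller fraction suffices. Chimani, Troost and Wiedera~\cite{CTW22} gave the ratios $1/\sqrt{2\mu}$ for maximizing $|M_1\cap M_2|$ and $2-1/\sqrt{2\mu}$ for minimizing $|M_1\cup M_2|$, where $\mu$ is the number of edges common to both graphs. They showed that the natural linear relaxation of the former problem has an unbounded gap, and asked whether a constant ratio is possible.

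We now state our results. For $\kappa>0$ define the \emph{threshold}
\begin{equation}
\label{deftau}
\tau_\kappa(\alpha)=
\begin{cases}
\alpha+\kappa/4 & \text{if } \alpha\leq 1-\kappa/2,\\
1-(1-\alpha)^2/\kappa & \text{if } \alpha\geq 1-\kappa/2.
\end{cases}
\end{equation}

\begin{thm}
\label{thmalg}
Let $\epsilon>0$ and $\tau_\kappa(\alpha)+\epsilon\leq\alpha'\leq 1$. For the instances with $r\leq\kappa m$ there is a deterministic $(\alpha,\alpha')$-algorithm with ratio
\begin{enumerate}
\item[(a)] $6/\epsilon^2$, if the number $L$ of side constraints is fixed (in particular, under $\mathcal{U}_0$),
\item[(b)] $2(m+1)/\epsilon$, for an arbitrary set $\mathcal{U}$.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thmgen}
Fix $\kappa>0$, $\alpha\in(0,1)$ and $\alpha\leq\alpha'<\tau_\kappa(\alpha)$. For the instances with $r\leq\kappa m$ it is NP-hard to distinguish $opt_\alpha=0$ from $opt_{\alpha'}\geq 1$, even if $\Gamma=0$ and all costs belong to $\{0,1\}$.
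\end{thm}

\begin{thm}
\label{thmass}
Fix $\alpha\in(0,1)$ and $\alpha\leq\alpha'<\max\{(1+\alpha)/2,\ 1-(1-\alpha)^2\}$. For the assignment problem it is NP-hard to distinguish $opt_\alpha=0$ from $opt_{\alpha'}\geq 1$, even if $\Gamma=0$ and all costs belong to $\{0,1\}$.
\end{thm}

Unless P$=$NP, Theorems~\ref{thmgen} and~\ref{thmass} exclude an $(\alpha,\alpha')$-algorithm with any finite ratio, even one depending on the instance. Indeed, if $opt_\alpha=0$, then such an algorithm returns $\pmb{x}$ with $\Eval_{\alpha'}(\pmb{x})=0$. This equality can be tested by checking that $\pmb{C}\pmb{x}=0$ and maximizing $\pmb{x}\pmb{y}$ over the integral face $\{\pmb{y}\in P_{\mathcal{X}}:\underline{\pmb{c}}\pmb{y}=0\}$.

The last theorem shows that the assumption on $L$ in Theorem~\ref{thmalg}(a) cannot be dropped. It uses only separate budgets for disjoint sets of elements. Budgets for subsets were suggested in~\cite{HKZ18}, and the disjoint case is known as \emph{locally budgeted uncertainty}~\cite{GL21}.

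\begin{thm}
\label{thmloc}
Fix $0\leq\alpha\leq\alpha'<1$. Unless P$=$NP, the assignment problem under locally budgeted uncertainty has no $(\alpha,\alpha')$-algorithm with a constant ratio.
\end{thm}

For the assignment problem we can take $\kappa=2$, and $\tau_2(\alpha)=\frac12+\alpha-\frac{\alpha^2}{2}$. The resulting picture is shown in Table~\ref{tab1}. Both bounds on $\alpha'$ tend to $1/2$ as $\alpha\to 0$.

\begin{table}[ht]
\centering
\small
\caption{Ratios of $(\alpha,\alpha')$-algorithms for the assignment problem, for fixed $0<\alpha\leq\alpha'<1$. The negative results assume P$\neq$NP.}
\label{tab1}
\begin{tabular}{l|l|l}
Uncertainty set & $\alpha'<\frac12+\frac{\alpha}{2}$ & $\alpha'>\frac12+\alpha-\frac{\alpha^2}{2}$\\ \hline
$\mathcal{U}_0$, or $\mathcal{U}$ with fixed $L$ & no finite ratio (Thm.~\ref{thmass}) & constant (Thm.~\ref{thmalg})\\
arbitrary $\mathcal{U}$ & no finite ratio (Thm.~\ref{thmass}) & $O(m)$ (Thm.~\ref{thmalg}), not constant (Thm.~\ref{thmloc})
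\end{tabular}
\end{table}

\section{Lower bounds on the recovery fraction}
\label{seclb}

All reductions in this section start from the \textsc{Label Cover} problem. Its instance is a bipartite graph $(U,V,E)$ with a map $\pi_e:[R]\to[R]$ for each edge $e$. A labeling assigns a label $a_w\in[R]$ to each $w\in U\cup V$, and it \emph{satisfies} the edge $e=(u,v)$ if $\pi_e(a_u)=a_v$. Let $\val$ be the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem~\cite{ALMSS98} and the parallel repetition theorem~\cite{R98}; for the regularity of the graph see~\cite{F98}.

\begin{quote}
For each $\gamma>0$ there are constants $R$, $D_U\geq 2$ and $D_V$ for which it is NP-hard to distinguish $\val=1$ from $\val\leq\gamma$, even if all vertices in $U$ have degree $D_U$ and all vertices in $V$ have degree $D_V$.
\end{quote}

The labels will be encoded by a biased version of the long code~\cite{BGS98}. For a rational number $p=p_1/p_2\in(0,1)$ let $\Sigma=[p_2]^R$. For $s\in\Sigma$ and $a\in[R]$ put $\chi_s(a)=1$ if $s_a\leq p_1$, and $\chi_s(a)=0$ otherwise. If $s$ is uniformly random, then $\chi_s(1),\dots,\chi_s(R)$ are independent and have mean~$p$.

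\subsection{Integral polytopes}

When we are free to design the polytope, the code can be written directly into the constraints.

\begin{proof}[Proof of Theorem~\ref{thmgen}]
Let $\beta=1-\alpha$ and $p=\min\{\beta/\kappa,1/2\}$. By~(\ref{deftau}),
\begin{equation}
\label{ptau}
\beta-p(1-p)\kappa=1-\tau_\kappa(\alpha).
\end{equation}
Choose $\gamma>0$ with $\gamma\kappa<\tau_\kappa(\alpha)-\alpha'$ and take an instance of \textsc{Label Cover}. Put $m_0=|U|+|V|$, $r_0=m_0+|U||V|+2$ and $N_0=|E||\Sigma|$. Let $m$ be a sufficiently large constant multiple of $r_0+N_0$, and let
$$K=\lfloor(\kappa m-r_0)/N_0\rfloor,\quad N=KN_0,\quad n_1=\lceil\beta m\rceil-pN,\quad n_2=m-m_0-\lceil\beta m\rceil.$$
These numbers are nonnegative integers, because $p|\Sigma|$ is an integer, $pN\leq p\kappa m\leq\beta m$, and $\beta<1$.

We introduce variables $\lambda_{w,a}$ for $w\in U\cup V$, $a\in\{0,\dots,R\}$, where $a=0$ means that $w$ has no label. We also introduce $N$ variables $\zeta_{e,s,k}$. The constraints are
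$$
\begin{array}{ll}
\sum_{a=0}^{R}\lambda_{w,a}=1 & w\in U\cup V,\\[2pt]
\lambda_{u,0}+\lambda_{v,0}=1 & u\in U,\ v\in V,\\[2pt]
\zeta_{e,s,k}=\sum_{a\in[R]}\bigl(\chi_s(\pi_e(a))\lambda_{u,a}+\chi_s(a)\lambda_{v,a}\bigr) & e=(u,v)\in E,\ s\in\Sigma,\ k\in[K].
\end{array}
$$
A 0-1 solution either labels all of $U$ and none of $V$, or all of $V$ and none of $U$. Each such labeling gives a 0-1 solution with $m_0+pN$ ones. In a fractional solution all $\lambda_{v,0}$ have a common value $t$. Such a solution is the expectation of a random labeling of $U$, used with probability $t$, or a random labeling of $V$, used with probability $1-t$. Hence the polytope is integral.

We add two separate groups of variables, each with one equation. The first group has $n_1$ variables with sum $n_1$, and the second has $2n_2$ variables with sum $n_2$. The polytope remains integral, each solution has $m$ ones, and $r\leq N+r_0\leq\kappa m$. The first stage cost equals~1 for all $\lambda_{u,0}$, $u\in U$, and for one half of the second group. The second stage cost equals~1 for all $\lambda_{v,0}$, $v\in V$, and for the other half of this group. The remaining costs are zero, and $\Gamma=0$.

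If $\pmb{C}\pmb{x}=\underline{\pmb{c}}\pmb{y}=0$, then $\pmb{x}$ labels $U$ and $\pmb{y}$ labels $V$, and each labeling of $U\cup V$ arises in this way. The two solutions share the first group, a fraction $p$ of the variables $\zeta$ of each satisfied edge, a fraction $p^2$ of those of each unsatisfied edge, and nothing else. If $\val=1$, we can get $\pmb{x}\pmb{y}=n_1+pN\geq\beta m$, so $opt_\alpha=0$. If $\val\leq\gamma$, then~(\ref{ptau}) and $\kappa m-r_0-N_0\leq N\leq\kappa m$ imply that each pair of zero cost satisfies
$$\pmb{x}\pmb{y}\leq n_1+p^2N+\gamma N\leq(1-\tau_\kappa(\alpha)+\gamma\kappa)m+1+r_0+N_0<(1-\alpha')m.$$
Hence $opt_{\alpha'}\geq 1$.
\end{proof}

\subsection{The minimum assignment}
\label{secass}

The equations used above are not available in the assignment problem. The usual way of representing a label is by an alternating path. But the codes of two labels overlap, and two paths which have met can be continued in either way, so the label is forgotten. We will get around this by using many paths for each vertex of $U$. A single path will be free to change its label, but the \emph{number} of paths with each label will be preserved. This resembles the fact that all lozenge tilings of a hexagon have the same number of lozenges of each orientation~\cite{DT89}.

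We first check that distributions of labels are enough. Let $\lambda=(\lambda_u)_{u\in U}$ be probability distributions on $[R]$. For $v\in V$, $a\in[R]$ and $s\in\Sigma$ define
$$\mu_v(a)=\frac{1}{D_V}\sum_{e=(u,v)\in E}\lambda_u(\pi_e^{-1}(a)),\qquad
\phi_{v,s}=\sum_{a\in[R]}\mu_v(a)\chi_s(a),$$
and let $\col(\lambda)=\frac{1}{|V|}\sum_{v\in V}\sum_{a\in[R]}\mu_v(a)^2$.

\begin{lem}
\label{lemcol}
For each $\lambda$ we have $\col(\lambda)\leq\val$, and the average of $|\phi_{v,s}-p|$ over $V\times\Sigma$ is at most $\sqrt{\val}$.
\end{lem}
\begin{proof}
Draw the label of each $u$ from $\lambda_u$ and the label of each $v$ from $\mu_v$, independently. The expected fraction of satisfied edges equals $\col(\lambda)$, which proves the first claim. For fixed $v$ and random $s$, the variable $\phi_{v,s}$ has mean $p$ and variance $p(1-p)\sum_a\mu_v(a)^2$. The second claim now follows from the Cauchy--Schwarz inequality.
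\end{proof}

A \emph{cycle cover} of a digraph with loops is a set of arcs which contains exactly one arc leaving and exactly one arc entering each node. A node is \emph{active} if it is not covered by a loop.

Given an integer $q\geq 1$, a function $F:[q]\times[R]\to\{0,1\}$ and $\eta>0$, we construct a digraph $H(F)$. Let $\omega=qR$ and choose an integer $k\geq 2$ such that
\begin{equation}
\label{defk}
(k+1)^\omega\leq(1+\eta)(k-1)^\omega.
\end{equation}
Denote the unit vectors of $\mathbb{Z}^\omega$ by $\pmb{e}_{j,a}$, $j\in[q]$, $a\in[R]$, and consider the boxes
$$\Omega^-=\{1,\dots,k-1\}^\omega,\qquad\Omega=\{0,\dots,k-1\}^\omega,\qquad\Omega^+=\{0,\dots,k\}^\omega.$$
The nodes form layers $0,\dots,q$, and each node has a \emph{position} $\pmb{t}\in\mathbb{Z}^\omega$. Layer~0 consists of the nodes $(0,\pmb{t})$, $\pmb{t}\in\Omega$, which have no loops. Layer $j\in[q]$ consists of the nodes $(j,\pmb{t},0)$ and $(j,\pmb{t},1)$, $\pmb{t}\in\Omega^+$, which all have loops. For each $a\in[R]$ we add the following arcs \emph{with label} $a$, whenever their heads exist:
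\begin{itemize}
\item from each node of layer $j-1$ with position $\pmb{t}$ to the node $(j,\pmb{t}+\pmb{e}_{j,a},F(j,a))$, for $j\in[q]$,
\item from each node of layer $q$ with position $\pmb{t}$ to the node $(0,\pmb{t}-\sum_{j\in[q]}\pmb{e}_{j,a})$.
\end{itemize}
The nodes in the sets $T_j=\{(j,\pmb{t},1):\pmb{t}\in\Omega^-\}$, $j\in[q]$, are called \emph{marked}.

\begin{lem}
\label{lemgad}
The digraph $H(F)$ has the following properties.
\begin{enumerate}
\item[(a)] For each $a\in[R]$ there is a cycle cover consisting of loops and arcs with label $a$, in which all nodes of $T_j$ are active if $F(j,a)=1$, and none of them is active if $F(j,a)=0$.
\item[(b)] For each cycle cover there is a distribution $\lambda$ on $[R]$ such that each of the layers $0,\dots,q$ is entered by exactly $k^\omega\lambda(a)$ arcs of the cover with label $a$. The fraction of active nodes in $T_j$ differs from $\sum_a\lambda(a)F(j,a)$ by at most $\eta$.
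\end{enumerate}
\end{lem}
\begin{proof}
(a) Start from each node of layer~0 and follow the arcs with label $a$. This gives disjoint cycles, and we cover the remaining nodes by loops. The positions visited in layer $j$ form the set $\Omega+\sum_{i\leq j}\pmb{e}_{i,a}$, which contains $\Omega^-$ and is contained in $\Omega^+$.

(b) All nodes of layer~0 are active, and each arc other than a loop leads to the cyclically next layer. So each layer has exactly $k^\omega$ active nodes. Let $n_{j,a}$ be the number of arcs of the cover with label $a$ which enter layer $j$. The changes of position along the arcs of the cover sum to zero. The coordinate $(j,a)$ of this sum equals $n_{j,a}-n_{0,a}$. Hence $\lambda(a)=n_{0,a}/k^\omega$ is as required.

Let $\psi=\sum_a\lambda(a)F(j,a)$. Exactly $k^\omega\psi$ nodes of the form $(j,\pmb{t},1)$ are active. By~(\ref{defk}), at most $\eta|T_j|$ of them lie outside $T_j$, and $|T_j|\leq k^\omega\leq(1+\eta)|T_j|$. Thus the fraction of active nodes in $T_j$ belongs to $[\psi-\eta,\psi+\eta]$.
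\end{proof}

The next lemma is the main hardness statement. Its case $\beta=1$ is the claim made in the introduction.

\begin{lem}
\label{lemgap}
Fix $\beta\in(0,1]$ and $\epsilon\in(0,1)$. Let $G_1$ and $G_2$ be spanning subgraphs of $K_{m,m}$, both having a perfect matching. Let $\ell$ be the maximum of $|M_1\cap M_2|$ over the perfect matchings $M_1$ of $G_1$ and $M_2$ of $G_2$. There is a polynomial reduction from the NP-hard gap version of \textsc{Label Cover} to such pairs of graphs, under which
$$\val=1\ \Rightarrow\ \ell\geq\beta m-m^\epsilon,\qquad\quad
\val\leq\gamma\ \Rightarrow\ \ell\leq(\min\{\beta^2,\beta/2\}+\epsilon)m.$$
The number $m$ can be assumed to exceed any given constant.
\end{lem}
\begin{proof}
Let $p=\min\{\beta,1/2\}$ and $\sigma=(\beta-p)/(1-p)\in[0,1]$. Then
\begin{equation}
\label{psigma}
p+\sigma(1-p)=\beta,\qquad p^2+\sigma(1-p)^2=\min\{\beta^2,\beta/2\}.
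\end{equation}
Put $\eta=\epsilon/8$ and $\gamma=\eta^2$.

\emph{Two digraphs.} For each $u\in U$ take a copy $H_u$ of $H(F)$ with $q=D_U|\Sigma|$. Its layers $1,\dots,q$ are indexed by the pairs $(e,s)$, where $e$ is an edge incident to $u$ and $s\in\Sigma$, and $F((e,s),a)=\chi_s(\pi_e(a))$. The size of $H_u$ is constant. For $(v,s)\in V\times\Sigma$, the \emph{block} $(v,s)$ is the union of the sets $T_{(e,s)}$ over the $D_V$ edges $e$ incident to $v$. The blocks have equal sizes and partition the marked nodes. We add $p|V||\Sigma|$ further nodes, called \emph{hubs}. Let $m_0$ be the number of all nodes and $N$ the number of marked ones.

The digraph $H_1$ is the union of all $H_u$, with a loop at each hub. The digraph $H_2$ has the same nodes and the following arcs: a loop at each node except the hubs, a directed path through each block, and arcs from each hub to the first node of each block and from the last node of each block to each hub. In a cycle cover of $H_2$ each block is entirely active or entirely inactive. The number of active blocks equals the number of hubs, so it is a fraction $p$ of all blocks. Each set of this many blocks is the active set of some cycle cover.

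\emph{Two bipartite graphs.} Replace each node $z$ with two vertices $z^+$, $z^-$, and each arc $(z,z')$ with the edge $\{z^+,z'^-\}$. The cycle covers then become perfect matchings. Let $K$ be a polynomially bounded integer such that $K\geq m_0^{1/\epsilon}$, $K\geq 6m_0/\epsilon$ and $\sigma K$ is an integer. For each marked node $z$ add new vertices $z_i^+,z_i^-$, $i\in[K]$, and replace the edge $\{z^+,z^-\}$, which represents the loop, with a path
$$z^+,\ z_{i_1}^-,\ z_{i_1}^+,\ z_{i_2}^-,\ z_{i_2}^+,\ \dots,\ z_{i_K}^-,\ z_{i_K}^+,\ z^-.$$
We obtain $G_1$ from $H_1$ by using the order $(i_1,\dots,i_K)=(1,\dots,K)$, and $G_2$ from $H_2$ by using the order $(1,\dots,\sigma K,K,K-1,\dots,\sigma K+1)$. Both graphs have $m=m_0+KN$ vertices on each side. So $m_0\leq m^\epsilon$ and $3m_0\leq\epsilon m/2$, and $m$ can be enlarged by enlarging $K$.

Call the $K$ edges $\{z_i^-,z_i^+\}$ \emph{even} and the other $K+1$ edges of the path \emph{odd}. The perfect matchings of $G_1$ and $G_2$ still correspond to the cycle covers of $H_1$ and $H_2$. On the path of $z$, a matching uses the even edges if $z$ is active, and the odd edges otherwise. The two paths of $z$ share all even edges, and between $\sigma K$ and $\sigma K+2$ odd edges.

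\emph{The case $\val=1$.} Take a labeling satisfying all edges, and use the cover from Lemma~\ref{lemgad}(a) with label $a_u$ in each $H_u$. The block $(v,s)$ is entirely active if $\chi_s(a_v)=1$ and entirely inactive otherwise. Thus a fraction $p$ of the blocks is active, and we can activate the same blocks in $H_2$. By~(\ref{psigma}),
$$\ell\geq pNK+(1-p)N\sigma K=\beta(m-m_0)\geq\beta m-m^\epsilon.$$

\emph{The case $\val\leq\gamma$.} Take any perfect matchings $M_1$ and $M_2$. Lemma~\ref{lemgad}(b), applied to $M_1$, gives distributions $\lambda_u$, $u\in U$. The fraction of the block $(v,s)$ which is active in $M_1$ differs from $\phi_{v,s}$ by at most $\eta$. By Lemma~\ref{lemcol}, its distance from $p$, averaged over the blocks, is at most $\eta+\sqrt{\gamma}=\epsilon/4$. In $M_2$ a fraction $p$ of the blocks is entirely active and the others are entirely inactive. Therefore at most $(p^2+\epsilon/4)N$ marked nodes are active in both matchings, and at most $((1-p)^2+\epsilon/4)N$ are inactive in both. The paths of the other marked nodes contain no edge of $M_1\cap M_2$, and at most $m_0$ edges of $M_1$ lie outside all paths. Using~(\ref{psigma}) and $N\leq m_0$, we get
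\begin{align*}
|M_1\cap M_2|&\leq m_0+2N+KN\bigl(p^2+\sigma(1-p)^2+\epsilon/2\bigr)\\
&\leq(\min\{\beta^2,\beta/2\}+\epsilon)m.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmass}]
The assumption says that $\min\{\beta^2,\beta/2\}<1-\alpha'$ for $\beta=1-\alpha$. By continuity, there are rational $\beta\in(1-\alpha,1]$ and $\epsilon\in(0,1)$ with $\min\{\beta^2,\beta/2\}+\epsilon<1-\alpha'$. Apply Lemma~\ref{lemgap}, with $m$ so large that $\beta m-m^\epsilon\geq(1-\alpha)m$. Let $\pmb{C}$ be zero on the edges of $G_1$, let $\underline{\pmb{c}}$ be zero on the edges of $G_2$, and let all other costs be~1. Then $opt_\alpha=0$ if $\val=1$, and $opt_{\alpha'}\geq 1$ if $\val\leq\gamma$.
\end{proof}

\subsection{Local budgets}

In the next reduction the nominal second stage costs are zero, and the role of the graph $G_2$ is taken over by the adversary.

\begin{proof}[Proof of Theorem~\ref{thmloc}]
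Suppose that there is an $(\alpha,\alpha')$-algorithm with a constant ratio $\rho\geq 1$. Put $\eta=(1-\alpha')/2$, choose $0<\gamma<\eta^2/\rho$, and take an instance of \textsc{Label Cover}. For each $u\in U$ take a copy of $H(F)$ with $q=D_U-1$ and $F\equiv 1$. Delete the nodes $(j,\pmb{t},0)$, which are never active. Index the $D_U$ layers $0,\dots,q$ by the edges incident to $u$. An arc with label $a$ entering the layer of $e=(u,v)$ gets the \emph{color} $(v,\pi_e(a))$. Let $G$ be the bipartite graph whose perfect matchings are the cycle covers of the union of these digraphs. It has $m$ vertices on each side, where by~(\ref{defk})
\begin{equation}
\label{mloc}
k^\omega D_V|V|\leq m\leq(1+\eta)k^\omega D_V|V|.
\end{equation}
The first stage cost is $0$ on $G$ and $\rho|V|+1$ on the other edges of $K_{m,m}$. We set $\underline{\pmb{c}}=\pmb{0}$, $d_i=1$ for the colored edges and $d_i=0$ for the others. Each color class has its own budget equal to~1, and $\Gamma=R|V|$. For $\pmb{y}\geq\pmb{0}$ we then have $f(\pmb{y})=\sum_{v,a}Y_{v,a}$, where $Y_{v,a}$ is the largest component of $\pmb{y}$ on the edges of color $(v,a)$, or $0$ if there are no such edges.

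Assume that $\val=1$. The covers from Lemma~\ref{lemgad}(a) give a matching which uses one color for each $v\in V$. Hence $opt_\alpha\leq|V|$, and the algorithm returns $\pmb{x}$ with $\Eval_{\alpha'}(\pmb{x})\leq\rho|V|$. This $\pmb{x}$ must be a perfect matching of $G$, so Lemma~\ref{lemgad}(b) yields distributions $\lambda=(\lambda_u)$. The matching $\pmb{x}$ has $k^\omega D_V\mu_v(a)\leq m\mu_v(a)/|V|$ edges of color $(v,a)$ and, by~(\ref{mloc}), at most $\eta m$ uncolored edges. By~(\ref{minimax}) there is $\pmb{y}\in[0,1]^n$ with $\pmb{x}\pmb{y}\geq 2\eta m$ and $\sum_{v,a}Y_{v,a}\leq\rho|V|$. Since $Y_{v,a}^2\leq Y_{v,a}$, the Cauchy--Schwarz inequality gives
$$2\eta\leq\eta+\frac{1}{|V|}\sum_{v,a}\mu_v(a)Y_{v,a}\leq\eta+\sqrt{\rho\cdot\col(\lambda)}.$$
Thus the output is a perfect matching of $G$ with $\col(\lambda)>\gamma$. This property can be checked in polynomial time and, by Lemma~\ref{lemcol}, it cannot hold when $\val\leq\gamma$. Hence P$=$NP.
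\end{proof}

\section{Upper bounds and approximate solutions}
\label{secub}

In this section we prove Theorem~\ref{thmalg}. We will solve a linear relaxation with fractional solutions $\pmb{x}$, $\pmb{y}$ and their common part $\pmb{z}\leq\pmb{x},\pmb{y}$. If $\pmb{x}$ and $\pmb{y}$ are rounded independently, then the expected number of common elements is $\pmb{x}\pmb{y}$. This can be tiny when $\pmb{z}$ is spread over many elements. We will therefore move all three vectors by the same amount, so as to concentrate $\pmb{z}$. A concentrated solution is more exposed to the adversary, and so the relaxation must pay for this in advance.

Write the budget and the side constraints together as $\pmb{B}\pmb{\delta}\leq\pmb{h}$, where $\pmb{B}$ has $L+1$ rows and columns $\pmb{B}_1,\dots,\pmb{B}_n$. Then $f(\pmb{y})=\underline{\pmb{c}}\pmb{y}+g(\pmb{y})$, where by linear programming duality
\begin{equation}
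\label{dual}
g(\pmb{y})=\max\{\pmb{\delta}\pmb{y}:\ \pmb{0}\leq\pmb{\delta}\leq\pmb{d},\ \pmb{B}\pmb{\delta}\leq\pmb{h}\}
=\min_{\pmb{\xi}\geq\pmb{0}}\Bigl(\pmb{\xi}\pmb{h}+\sum_{i\in[n]}d_i(y_i-\pmb{\xi}\pmb{B}_i)^+\Bigr).
\end{equation}
The function $g$ is nonnegative, nondecreasing, subadditive and positively homogeneous. A pair $(w_0,\pmb{w})\geq\pmb{0}$ will be called a \emph{majorant} if $g(\pmb{z})\leq w_0+\pmb{w}\pmb{z}$ for all $\pmb{z}\in[0,1]^n$. The first lemma provides a short list of good majorants. It enumerates the relevant dual solutions, in the spirit of~\cite{BS03,P18}.

\begin{lem}
\label{lemmaj}
For fixed $L$, one can compute in polynomial time a list of at most $(n+1)^{L+1}$ majorants with the following property. For each $\pmb{y}\in[0,1]^n$ and $\theta\in(0,1]$, some majorant on the list satisfies
$$w_0+\sum_{i\in[n]}w_i(y_i-\theta)^+\leq g(\pmb{y})/\theta.$$
\end{lem}
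\begin{proof}
For $S\subseteq[n]$, with the characteristic vector $\pmb{1}_S$, put $w_0=g(\pmb{1}_S)$, $w_i=0$ for $i\in S$, and $w_i=d_i$ for $i\notin S$. This is a majorant, because $\pmb{0}\leq\pmb{\delta}\leq\pmb{d}$. The list consists of the majorants of the sets
$$S(\pmb{\xi})=\{i\in[n]:\ \pmb{\xi}\pmb{B}_i\geq 1\},\qquad\pmb{\xi}\geq\pmb{0}.$$
Multiplying $\pmb{\xi}$ by a number slightly greater than~1 preserves $S(\pmb{\xi})$ and moves $\pmb{\xi}$ off all hyperplanes $\pmb{\xi}\pmb{B}_i=1$. So the number of these sets is at most the number of regions into which $n$ hyperplanes divide $\Rset^{L+1}$, which is at most $(n+1)^{L+1}$. They can be listed by deciding on the indices $1,\dots,n$ in turn and discarding the infeasible choices by linear programming.

Let $\pmb{\xi}$ attain the minimum in~(\ref{dual}) for $\pmb{y}$. Put $t_i=\pmb{\xi}\pmb{B}_i$ and $S=S(\pmb{\xi}/\theta)=\{i:t_i\geq\theta\}$. Using the same $\pmb{\xi}$ in~(\ref{dual}) for the vector $\theta\pmb{1}_S$, we get
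$$\theta g(\pmb{1}_S)\leq\pmb{\xi}\pmb{h}+\sum_{i\notin S}d_i(-t_i)^+.$$
For $i\notin S$ we have $(-t_i)^++(y_i-\theta)^+\leq(y_i-t_i)^+$, as one sees by considering the cases $t_i<0$ and $0\leq t_i<\theta$. Hence $\theta g(\pmb{1}_S)+\sum_{i\notin S}d_i(y_i-\theta)^+\leq g(\pmb{y})$. The lemma follows, since $\theta\leq 1$.
\end{proof}

Under $\mathcal{U}_0$ the list contains only the vectors $\pmb{w}=\pmb{0}$ and $\pmb{w}=\pmb{d}$. They correspond to the two cost vectors $\underline{\pmb{c}}$ and $\underline{\pmb{c}}+\pmb{d}$ used in~\cite{HKZ18}.

For a real number $t$ define
$$\Psi(t)=\max_{0\leq p\leq 1/2}(2pt-\kappa p^2).$$
This function is nondecreasing and satisfies $\Psi(t-\theta)\geq\Psi(t)-\theta$ for $\theta\geq 0$. For $t\geq 0$ the maximum is attained at $p=\min\{t/\kappa,1/2\}$, so $\Psi(1-\alpha)=1-\tau_\kappa(\alpha)$. The next lemma is the source of the threshold.

\begin{lem}
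\label{lemshift}
Let $r\leq\kappa m$, $\pmb{x},\pmb{y}\in P_{\mathcal{X}}$, $\pmb{0}\leq\pmb{z}\leq\pmb{x}$ and $\pmb{z}\leq\pmb{y}$. Let $\pmb{v}$ be any vertex of the polytope
\begin{equation}
\label{defQ}
Q=\{\pmb{v}\in\Rset^n:\ \pmb{A}\pmb{v}=\pmb{0},\ \ -z_i\leq v_i\leq 1-\max\{x_i,y_i\},\ i\in[n]\}.
\end{equation}
Put $\hat{\pmb{x}}=\pmb{x}+\pmb{v}$, $\hat{\pmb{y}}=\pmb{y}+\pmb{v}$ and $\hat{\pmb{z}}=\pmb{z}+\pmb{v}$. Then $\hat{\pmb{x}},\hat{\pmb{y}}\in P_{\mathcal{X}}$, $\hat{\pmb{z}}\in[0,1]^n$ and
$\hat{\pmb{x}}\hat{\pmb{y}}\geq m\Psi(\|\pmb{z}\|_1/m)$.
\end{lem}
\begin{proof}
The bounds in~(\ref{defQ}) give $\pmb{0}\leq\hat{\pmb{z}}\leq\hat{\pmb{x}},\hat{\pmb{y}}\leq\pmb{1}$, so $\hat{\pmb{x}},\hat{\pmb{y}}\in P_{\mathcal{X}}$. The components of each point of $P_{\mathcal{X}}$ sum to $m$. Hence $\sum_iv_i=0$ and $\|\hat{\pmb{z}}\|_1=\|\pmb{z}\|_1$.

Fix $p\in[0,1/2]$. As $\pmb{v}$ is a vertex, at most $r$ of its components lie strictly between their bounds. For these we use $\hat{x}_i\hat{y}_i\geq\hat{z}_i^2\geq 2p\hat{z}_i-p^2$. For each other $i$ we have $\hat{z}_i=0$ or $\max\{\hat{x}_i,\hat{y}_i\}=1$, and in both cases $\hat{x}_i\hat{y}_i\geq\hat{z}_i\geq 2p\hat{z}_i$. Summing up, we get $\hat{\pmb{x}}\hat{\pmb{y}}\geq 2p\|\pmb{z}\|_1-p^2\kappa m$. It remains to maximize over $p$.
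\end{proof}

The recovery constraint must hold in every scenario, not only on average. We ensure this by discarding the second stage solutions which are too far from the chosen first stage one. The idea of representing a fractional point by a short list of solutions, from which one picks after seeing the scenario, comes from the min-max-min approach~\cite{BK17}.

\begin{lem}
\label{lemround}
Let $\hat{\pmb{x}},\hat{\pmb{y}}\in P_{\mathcal{X}}$ satisfy $\hat{\pmb{x}}\hat{\pmb{y}}\geq(1-\alpha'+\theta)m$, where $\theta>0$. One can compute in polynomial time a solution $\pmb{x}'\in\mathcal{X}$ and a number $UB$ such that
$$\Eval_{\alpha'}(\pmb{x}')\leq UB\leq(\pmb{C}\hat{\pmb{x}}+f(\hat{\pmb{y}}))/\theta.$$
\end{lem}
\begin{proof}
Since $P_{\mathcal{X}}$ is integral, we can find in polynomial time convex combinations $\hat{\pmb{x}}=\sum_s\lambda_s\pmb{x}^s$ and $\hat{\pmb{y}}=\sum_t\mu_t\pmb{y}^t$, each of at most $n+1$ solutions from $\mathcal{X}$ (see, e.g.,~\cite{GLS88}). Let
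$$J_s=\{t:\ \pmb{y}^t\in\mathcal{X}^{\alpha'}_{\pmb{x}^s}\},\qquad q_s=\sum_{t\in J_s}\mu_t.$$
The product $\pmb{x}^s\pmb{y}^t$ is at most $m$ if $t\in J_s$, and at most $(1-\alpha')m$ otherwise. Hence $\hat{\pmb{x}}\hat{\pmb{y}}\leq(1-\alpha')m+m\sum_s\lambda_sq_s$, which implies $\sum_s\lambda_sq_s\geq\theta$.

Let $q_s>0$. Each $\pmb{c}\in\mathcal{U}$ is nonnegative, so
$$\min_{t\in J_s}\pmb{c}\pmb{y}^t\leq\frac{1}{q_s}\sum_{t\in J_s}\mu_t\pmb{c}\pmb{y}^t\leq\frac{\pmb{c}\hat{\pmb{y}}}{q_s}\leq\frac{f(\hat{\pmb{y}})}{q_s}.$$
Thus $\Eval_{\alpha'}(\pmb{x}^s)\leq UB_s:=\pmb{C}\pmb{x}^s+f(\hat{\pmb{y}})/q_s$. The average of the numbers $UB_s$ with weights proportional to $\lambda_sq_s$ is at most $(\pmb{C}\hat{\pmb{x}}+f(\hat{\pmb{y}}))/\sum_s\lambda_sq_s$. We return the solution $\pmb{x}^s$ with the smallest $UB_s$.
\end{proof}

Set $\theta=\epsilon/2$. For a majorant $(w_0,\pmb{w})$ consider the following problem, which is a linear program by~(\ref{dual}):
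\begin{equation}
\label{lp}
\begin{array}{lll}
\min & \pmb{C}\pmb{x}+\underline{\pmb{c}}\pmb{y}+g(\pmb{y})+\pmb{w}\pmb{z}\\[2pt]
& \sum_{i\in[n]}z_i\geq(1-\alpha-\theta)m\\[2pt]
& 0\leq z_i\leq x_i,\quad z_i\leq y_i & i\in[n]\\[2pt]
& \pmb{x},\pmb{y}\in P_{\mathcal{X}}
\end{array}
\end{equation}
It is feasible, as we can take $\pmb{x}=\pmb{y}=\pmb{z}\in\mathcal{X}$. The whole procedure is given as Algorithm~\ref{alg1}.

\begin{algorithm}
\caption{Compute an approximate first stage solution, given a list $\mathcal{W}$ of majorants.}
\label{alg1}
\begin{algorithmic}[1]
\FORALL{$(w_0,\pmb{w})\in\mathcal{W}$}
\STATE Find an optimal solution $(\pmb{x},\pmb{y},\pmb{z})$ of~(\ref{lp})
\STATE Find a vertex $\pmb{v}$ of the polytope~(\ref{defQ}) minimizing $(\pmb{C}+\underline{\pmb{c}}+\pmb{w})\pmb{v}$
\STATE Apply Lemma~\ref{lemround} to $\hat{\pmb{x}}=\pmb{x}+\pmb{v}$ and $\hat{\pmb{y}}=\pmb{y}+\pmb{v}$, obtaining $\pmb{x}'$ and $UB$
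\ENDFOR
\STATE \textbf{return} the solution $\pmb{x}'$ with the smallest $UB$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thmalg}]
Each iteration takes polynomial time. By Lemma~\ref{lemshift},
$$\hat{\pmb{x}}\hat{\pmb{y}}/m\geq\Psi(1-\alpha-\theta)\geq 1-\tau_\kappa(\alpha)-\theta\geq 1-\alpha'+\theta,$$
so Lemma~\ref{lemround} applies. Since $\hat{\pmb{y}}=(\pmb{y}-\pmb{z})+\hat{\pmb{z}}$, we have
$$g(\hat{\pmb{y}})\leq g(\pmb{y}-\pmb{z})+g(\hat{\pmb{z}})\leq g(\pmb{y})+w_0+\pmb{w}\hat{\pmb{z}}.$$
Moreover $\pmb{0}\in Q$, so $(\pmb{C}+\underline{\pmb{c}}+\pmb{w})\pmb{v}\leq 0$. In consequence
\begin{equation}
\label{cost1}
\pmb{C}\hat{\pmb{x}}+f(\hat{\pmb{y}})\leq\pmb{C}\pmb{x}+\underline{\pmb{c}}\pmb{y}+g(\pmb{y})+\pmb{w}\pmb{z}+w_0.
\end{equation}

By~(\ref{minimax}), there are $\pmb{x}^*\in\mathcal{X}$ and $\pmb{y}^*\in P_{\mathcal{X}}$ with $\pmb{x}^*\pmb{y}^*\geq(1-\alpha)m$ and $\pmb{C}\pmb{x}^*+f(\pmb{y}^*)=opt_\alpha$. Put $z_i^*=x_i^*(y_i^*-\theta)^+$. As $\pmb{x}^*$ has $m$ ones, the triple $(\pmb{x}^*,\pmb{y}^*,\pmb{z}^*)$ is feasible in~(\ref{lp}). From~(\ref{cost1}) and Lemma~\ref{lemround} we conclude that in each iteration
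\begin{equation}
\label{cost2}
UB\leq(opt_\alpha+w_0+\pmb{w}\pmb{z}^*)/\theta.
\end{equation}

(a) Let $\mathcal{W}$ be the list from Lemma~\ref{lemmaj}. One of its members satisfies $w_0+\pmb{w}\pmb{z}^*\leq g(\pmb{y}^*)/\theta\leq opt_\alpha/\theta$. By~(\ref{cost2}) and $\epsilon\leq 1$, the ratio is at most $(1+2/\epsilon)(2/\epsilon)\leq 6/\epsilon^2$.

(b) Let $\mathcal{W}$ consist of the single pair $w_0=0$, $w_i=g(\pmb{1}_{\{i\}})$. It is a majorant by the subadditivity and homogeneity of $g$. By monotonicity, $w_iz_i^*\leq g(\pmb{y}^*)\leq opt_\alpha$ for each $i$, and $\pmb{z}^*$ has at most $m$ nonzero components. By~(\ref{cost2}), the ratio is at most $2(m+1)/\epsilon$.
\end{proof}

The proof of Lemma~\ref{lemround} also supplies at most $n+1$ second stage solutions, the cheapest of which meets the bound in each scenario. Hence neither the recoverable problem nor the incremental problem of~\cite{SAO09} has to be solved in either stage.

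We finish with the consequences for multistage matchings. The first claim answers the question from~\cite{CTW22}.

\begin{cor}
Let $G_1$ and $G_2$ be spanning subgraphs of $K_{m,m}$, in which perfect matchings $M_1$ and $M_2$ are to be chosen. Unless P$=$NP, the maximum of $|M_1\cap M_2|$ cannot be approximated within any constant factor. The minimum of $|M_1\cup M_2|$ can be approximated within $3/2$ and, unless P$=$NP, within no smaller constant.
\end{cor}
\begin{proof}
The first claim follows from Lemma~\ref{lemgap} with small $\beta$ and $\epsilon=\beta^2$. For $\beta=1$ the same lemma shows that it is NP-hard to distinguish a minimum union of size at most $m+m^\epsilon$ from one of size at least $(3/2-\epsilon)m$.

For the algorithm, define the costs as in the proof of Theorem~\ref{thmass}, and let $\ell$ be the largest possible intersection. Maximize $\|\pmb{z}\|_1$ subject to $\pmb{x},\pmb{y}\in P_{\mathcal{X}}$, $\pmb{C}\pmb{x}=\underline{\pmb{c}}\pmb{y}=0$ and $\pmb{0}\leq\pmb{z}\leq\pmb{x},\pmb{y}$. The optimum is at least $\ell$. Apply Lemma~\ref{lemshift} with $\kappa=2$ and a vertex minimizing $(\pmb{C}+\underline{\pmb{c}})\pmb{v}$. We obtain $\pmb{C}\hat{\pmb{x}}=\underline{\pmb{c}}\hat{\pmb{y}}=0$ and $\hat{\pmb{x}}\hat{\pmb{y}}\geq\ell^2/(2m)$. Decompose $\hat{\pmb{x}}$ and $\hat{\pmb{y}}$ into perfect matchings of $G_1$ and $G_2$. The best pair has at least $\ell^2/(2m)$ common edges, so the size of its union is at most
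\[2m-\frac{\ell^2}{2m}=(2m-\ell)\Bigl(1+\frac{\ell}{2m}\Bigr)\leq\frac32(2m-\ell).\qedhere\]
\end{proof}

\section{Conclusions}

We have determined how much recovery a polynomial algorithm needs in order to approximate robust recoverable problems over integral polytopes with equal cardinality solutions. The threshold $\tau_\kappa(\alpha)$ for a finite ratio is the same for known costs as for arbitrary polyhedral uncertainty. The uncertainty set affects only the ratio achievable above the threshold, which is constant for a fixed number of side constraints and is not constant in general.

Some questions remain open. For the assignment problem alone, our bounds meet only as $\alpha\to 0$ and $\alpha\to 1$. In between, the fraction of edges that can be kept lies between $(1-\alpha)^2/2$ and $\min\{(1-\alpha)^2,(1-\alpha)/2\}$, so it is known up to a factor of~2 and up to an additive term of $1/8$. We do not know whether the ratio for this problem must grow as $\alpha'$ approaches the threshold, or how far the ratio $O(m)$ for arbitrary polyhedra can be reduced. It would also be interesting to find the thresholds for polytopes with exponentially many facets, such as those of arborescences or of perfect matchings in general graphs.

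\end{document}
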